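# A moment descent for trace reconstruction from comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deletion traces in which the retained symbols can only be compared with one another. With the length and channel known, every permutation of length $n$ can be reconstructed from $\exp((\log n)^{3+o(1)})$ such traces at any fixed retention probability. Polynomially many suffice if the deletion probability is at most $n^{-\varepsilon}$. For rational channel parameters the running time obeys the same bounds. The bounds persist when each comparison has advantage only $n^{-c}$ over a fair coin. For this noisy channel we prove that $\exp(\Omega(\log^2 n/\log\log n))$ traces are necessary at fixed retention, and that polynomial reconstruction is possible exactly when the deletion probability is $n^{-\Omega(1)}$. A quasipolynomial upper bound also holds for all linearly ordered relational structures of a fixed signature.

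## Bounds and comparison

The quasipolynomial trace reconstruction bound of [1] covers general symbols, provided that they are observed exactly. We ask what happens if only their relative order is observed.

Let $\pi$ be an unknown permutation of $[n]$, $n\ge2$. Retain each entry independently with probability $p=1-q>0$. The trace lists the survivors in order, without their positions or values. For each pair of survivors it reports which is larger, correctly with probability $(1+\theta)/2$ and independently of other pairs. Here $0<\theta\le1$, and at $\theta=1$ the trace is the permutation pattern of the survivors.

Let $N(n,q,\theta)$ be the least number of independent traces that recovers every $\pi$ with probability at least $2/3$, with $n,q,\theta$ known. Logarithms are natural. As in [1], put
$$X=1+\frac{\log n}{1+\log(1/q)},$$
with $X=1$ when $q=0$.

**Theorem 1.** *For an absolute constant $C$,*
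$$\log N(n,q,\theta)\le CX^2e^{C\sqrt{\log X}}\bigl(p^{-1}\log n+\log(1/\theta)\bigr).$$
*For rational $p,\theta$, a decoder attains this bound in time polynomial in the sample budget and the bit lengths of $p,\theta$. In particular, suppose $\theta\ge n^{-c}$ for fixed $c$. Then the budget is $\exp((\log n)^{3+o(1)})$ for fixed $p$, and polynomial for $q\le n^{-\varepsilon}$ with fixed $\varepsilon>0$.*

**Theorem 2.** *Fix $c>0$. There is $c'>0$ such that, for large $n$, all $0<q<1$ and all $\theta\le n^{-c}$,*
$$\log N(n,q,\theta)\ge \frac{c'(\log n)^2}{\log\log n+\log(1/q)}.$$
*Consequently $N(n,q(n),n^{-c})$ is polynomially bounded if and only if, for some $\varepsilon>0$, we have $q(n)\le n^{-\varepsilon}$ for all large $n$.*

For $\theta=n^{-c}$ and $1/n\le q\le1/\log n$, the theorems place $\log N/\log n$ between $\Omega(X)$ and $X^2e^{O(1+\sqrt{\log X})}$. So the parameter $X$ of [1] governs this problem from both sides. We do not determine its exact power. For exact comparisons and fixed $0<q<1$ we obtain only the lower bound $n^{\Omega(\log\log n)}$, by reduction from [4].

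Theorem 1 follows from a statement about *ordered structures*, meaning the set $[n]$ with its natural order and finitely many relations. A trace is the substructure induced on the retained elements, relabelled in order. Each truth value of each relation is then flipped independently with probability $(1-\theta)/2$. A quantifier-free formula $\chi$ in the relations, order and equality defines a *rooted count*
$$x(i)=n^{-h}\,\#\{j\in[n]^h:\chi(i;j)\},\qquad i\in[n]^r .$$

**Theorem 3.** *Fix the signature and $\chi$, with $r\ge1$ and $h\ge0$. For every ordered structure, the whole array $x$ can be recovered with probability at least $2/3$ from a number of traces whose logarithm is at most*
$$C_\chi X^{2r}e^{C_\chi\sqrt{\log X}}\bigl(p^{-1}\log n+\log(1/\theta)\bigr).$$
*The running time is as in Theorem 1.*

For permutations take $r=h=1$ and let $\chi(i;j)$ express $\pi_j<\pi_i$, so that $nx(i)=\pi_i-1$. This gives Theorem 1. A permutation is a binary relation, but passing to ranks lets us locate only one position at a time.

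The earlier bounds known to us for these objects are stretched exponential. McGregor and Sengupta [5] reconstruct ordered graphs at fixed $p$ from $\exp(\widetilde O(n^{1/2}))$ noiseless traces. This covers permutations through their inversion graphs. Ma, Zhong and Zhang [6] show that the counts of patterns of size $O(\sqrt{n\log n})$ determine a permutation. Matrix traces were introduced in [7]. For binary strings, quasipolynomial sample bounds are due to Burudgunte, Valiant and Wang [2] and to [1], and quasipolynomial time is due to [3].

The induction over scales with Fourier products comes from [2]. From [1] we take latest anchors, Gaussian windows, the four-factor chain of reference pairs, the merging of tuples by their order type, and the final strip interpolation. Our induction differs in three respects:

- It applies to real or complex symbols, without a period-avoiding word.
- It draws references and witnesses from separated frequency scales, so that the logarithmic loss per step is close to $4$.
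- It runs downward for a positive moment functional, in the sense of Lasserre [8], so it can be nested and yields a decoder.

The proof of Theorem 2 uses repeated padding and cancellation of moments, as does [4].

## Tree probes and moment errors

Until the proof of Theorem 2, constants may depend on $\chi$. If $q<1/n$, a trace is complete with probability at least $1/4$. Majority votes over $O(\theta^{-2}\log n)$ traces then recover the structure. Assume from now on that $q\ge1/n$.

With $w_0$ a sufficiently large integer depending on $r$, set
$$w=\lceil\sqrt{\log X}\rceil+w_0,\qquad A=e^w,\qquad b=\lceil\log_2X\rceil+3rw,$$
$$K=4^b,\qquad M=2K^r,\qquad \Gamma=A^2Ke^{13b/w}.$$
Then $b\le2w^2$ and $K\le\Gamma\le X^2e^{O(w)}$. Call $s\in\mathbb C$ *admissible* if $\Re s>0$ and
$$|\Im s|\le A^3\,\Re s\qquad\text{or}\qquad qM(\Im s)^2\le\Re s. \tag{1}$$

We use complex polynomials in finitely many real variables. Write $\|P\|_1$ for the sum of the moduli of the coefficients. A *moment functional of even degree $D$* is a linear functional $\mathcal E$ on polynomials of degree at most $D$ such that:

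- $\mathcal E1=1$;
- every monomial has a value in $[-1,1]$;
- $\mathcal E|P|^2\ge0$ whenever $\deg P\le D/2$.

The seminorm $\|P\|=(\mathcal E|P|^2)^{1/2}$ satisfies the Cauchy–Schwarz and triangle inequalities. Fix a true point with coordinates in $[0,1]$, and let $P^*$ be the value of $P$ there. The *moment error* is
$$\Delta P=\mathcal EP-P^*,\qquad |\Delta P|\le2\|P\|_1 .$$

A *symbol sequence with anchor $d\in[n]$* consists of polynomials $Y_m$, $m\in\mathbb Z$, with $\|Y_m\|_1\le1$. They must vanish for $m\notin[n]$ and be constants for $m<d$.

The level-zero probes are $m\mapsto Y_m$ and $m\mapsto\overline{Y_m}$. A probe of level $j+1$ has the form
$$f(m)=f_0(m)\prod_{i=1}^{k}\Bigl[(1-e^{-\Re s_i})\sum_{g\ge\iota_i}e^{-s_ig}f_i(m-g)\Bigr]. \tag{2}$$
Here $0\le k\le3$, the $f_i$ have level $j$, the $s_i$ are admissible, and $\iota_i\in\{0,1\}$.

Each level is closed under conjugation and contained in the next. Every probe has $\|f(m)\|_1\le1$, vanishes outside $[n]$, and is constant for $m<d$. A level-$j$ probe is a sum over placements of a rooted tree with at most $4^j$ vertices. Each vertex contributes a symbol or its conjugate, and an edge of length $g$ contributes $e^{-sg}$.

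**Proposition 4.** *Suppose the symbols have degree at most $D_0$, the functional has degree at least $KD_0$, and $0<\delta\le1$. If*
$$\Bigl|\Delta\sum_m e^{-\tau m}f(m)\Bigr|\le\tfrac13(\delta/n)^\Gamma$$
*for every level-$b$ probe $f$ and every admissible $\tau$, then $|\Delta Y_d|\le\delta$.*

## Scales and the two ends of the descent

Define
$$a_0=1/A,\qquad a_{j+1}=\min(a_j/A^2,\ qMA^2a_j^2).$$
By (1), every $s$ with $\Re s\ge a_{j+1}$ and $|\Im s|\le Aa_j$ is admissible.

Since $\log M\le3rw^2$, we have $qMA^2a_{3rw}\le q/e$. The quantity $qMA^2a_j$ is at most its previous value squared at each step. Hence $qMA^2a_b\le(q/e)^X=q/(en)$. There is therefore a first $J\le b$ with $Aa_J\le1/n$. Its minimality and $q\ge1/n$ give $a_J\ge(An)^{-3}$.

Put
$$B_0=A^2\log(n/\delta),\qquad B_{j+1}=(4+52/w)B_j,\qquad L=\lceil\log_2w\rceil+2.$$
Then $B_J\le\Gamma\log(n/\delta)$ and $4w^{4L+2}\le A$.

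Since $\Delta f(m)=0$ for $m<d$, the errors of a probe are recorded by
$$H_f(\zeta)=\sum_{m\ge0}\Delta f(d+m)\,e^{-\zeta m}.$$
We have $|H_f|\le2n$ for $\Re\zeta\ge0$. Call level $j$ *controlled* if there is $t\in[a_j,Aa_j]$ such that, for all level-$j$ probes,
$$|H_f(\zeta)|\le e^{-B_j}\qquad(\Re\zeta=t,\ |\Im\zeta|\le wt).$$

Under the hypothesis of Proposition 4, level $J$ is controlled at $t=a_J$. Indeed, these $\zeta$ are admissible and $|e^{\zeta d}|\le e$.

If level zero is controlled at $t$, apply the subharmonic mean inequality on the circle $|e^{-\zeta}|=e^{-t}$. The arc $|\Im\zeta|\le t$ has normalized length at least $1/(\pi A)$, so
$$\log|\Delta Y_d|\le-\frac{B_0}{\pi A}+\log(2n)\le\log\delta .$$
It remains to show, for $j<J$, that control of level $j+1$ implies control of level $j$.

## Phase step at two frequency scales

Suppose level $j+1$ is controlled at $t$. Then $a_{j+1}\le t\le a_j/A$. Translate indices so that $d=0$, and write
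$$B=B_j,\qquad \beta=B/w,\qquad T=2B+20\beta,\qquad \sigma^2=\beta/t^2,\qquad v(m)=e^{-m^2/(2\sigma^2)}.$$
Since $\beta\ge A^2(\log n)/w$, a large $w_0$ makes each fixed power of $n/t$ below, with its constant factor, at most $e^\beta$.

For a level-$j$ probe $f$, define
$$F(\omega)=\frac1n\sum_m v(m)e^{-i\omega m}f(m).$$
Then $\|F(\omega)\|_1\le1$. Also, $\overline{F(\omega)}$ is the transform of $\bar f$ at $-\omega$.

**Window transfer.** We first show that, for $1\le k\le4$ and any level-$j$ probes,
$$\Bigl|\Delta\prod_{i=1}^kF_i(\omega_i)\Bigr|\le e^{-2T}\quad\text{if}\quad|\omega_i|\le Aa_j/2,\ \ \Bigl|\sum_i\omega_i\Bigr|\le t. \tag{3}$$
For real $c$ and $\xi\sim N(0,\sigma^{-2})$,
$$v(m)=e^{c^2\sigma^2/2}\,\mathbb E\bigl[e^{ic\sigma^2\xi}e^{-(c+i\xi)m}\bigr].$$
Expand the product in (3) over $m_1,\dots,m_k$. Split the sum according to the first index that attains $m=\max_i m_i$. Apply the identity with $c=kt$ at that index and $c=-t$ at the others, using independent $\xi_i$.

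For fixed $\xi_i$, the exponential weights combine to $e^{-\zeta m}\prod_i e^{-s_i(m-m_i)}$. The product runs over the other indices, and
$$\zeta=t+i\sum_i(\omega_i+\xi_i),\qquad s_i=t-i(\omega_i+\xi_i).$$
The rule for ties determines the $\iota_i$ in (2). Thus we obtain $H_f(\zeta)$ for an expression $f$ of the form (2), times a scalar of modulus at most $e^{10\beta}(2/t)^3$.

If all $|\xi_i|\le wt/5$, then the $s_i$ are admissible and $|\Im\zeta|\le wt$. In that case $|H_f(\zeta)|\le e^{-B_{j+1}}$. The complementary event has probability at most $8e^{-wB/50}\le e^{-B_{j+1}}$, and on it $|H_f|\le2n$. The total is at most $e^{12\beta-B_{j+1}}=e^{-2T}$, which proves (3).

Define the truncated deficit of the true transform by
$$g_f(\omega)=\min\bigl(T,-\log|F^*(\omega)|\bigr)\ge0.$$
Applying (3) to $F\overline F$ gives
$$\|F(\omega)\|\le2e^{-g_f(\omega)},\qquad|\Delta F(\omega)|\le3e^{-g_f(\omega)}\qquad(|\omega|\le Aa_j/2). \tag{4}$$

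**Poisson weights.** For $0\le l\le L$, put $t_l=w^{4l}a_j$ and
$$I_l=[-w^2t_l,\,w^2t_l],\qquad Z_l=\{\zeta:\ t_l/2\le\Re\zeta\le2t_l,\ |\Im\zeta|\le wt_l\}.$$
Note that $2w^2t_L\le Aa_j/2\le1/2$. Let $P_\zeta$ be the Poisson probability measure on the circle, with density
$$\frac{1-e^{-2\Re\zeta}}{2\pi|e^{-i\omega}-e^{-\zeta}|^2}.$$
Its mass at distance more than $u$ from $\Im\zeta$ is $O(\Re\zeta/u)$. Translation by $s$ multiplies its density by at most $(1+2|s|/\Re\zeta)^2$. Consequently:

- $P_\zeta(I_l)\ge1-1/w$ for $\zeta\in Z_l$.
- For $\zeta\in Z_{l+1}$ and $s\in I_l$, translation by $s$ multiplies the density by at most $1+1/w$.

Let $G_l$ be the infimum of $\int g_f\,dP_\zeta$ over level-$j$ probes $f$ and $\zeta\in Z_l$. We claim that there are $l\le L$ and $0\le\gamma\le B+5\beta$ such that
$$G_l+\gamma\ge B+5\beta,\qquad |\Delta F(s)|\le3e^{-g_f(s)-\gamma}\quad\text{for all $f$ and all }s\in I_l. \tag{5}$$
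If some $G_l\ge B+5\beta$, this follows from (4) with $\gamma=0$.

Otherwise all the numbers $u_l=B+5\beta-G_l$ are positive. Some $l<L$ then satisfies
$$u_l\le2u_{l+1}+\beta. \tag{6}$$
If none did, we would have $u_0>2^{L-1}\beta\ge2B$, which is impossible. Fix such an $l$.

**Reference chain.** Choose a probe $f_\circ$, with transform $F_\circ$ and deficit $g_\circ$, and a point $\zeta\in Z_{l+1}$ with $\int g_\circ\,dP_\zeta\le G_{l+1}+\beta$. For $s\in I_l$, average $g_\circ(\nu)+g_\circ(\nu+s)$ over $\nu\in I_{l+1}$. The two properties of $P_\zeta$ give $\nu_s\in I_{l+1}$ with
$$g_\circ(\nu_s)+g_\circ(\nu_s+s)\le\frac{2+1/w}{1-1/w}(G_{l+1}+\beta)\le V:=2G_{l+1}+7\beta .$$
Since $V<T$, neither deficit is truncated. The polynomial
$$\rho_s=\frac{F_\circ(\nu_s+s)\,\overline{F_\circ(\nu_s)}}{F^*_\circ(\nu_s+s)\,\overline{F^*_\circ(\nu_s)}}$$
has true value $1$, and its denominator has modulus at least $e^{-V}$.

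For $s,s'\in I_l$ with $|s-s'|\le t$, the four-factor case of (3) gives
$$|\mathcal E(\rho_s\overline{\rho_{s'}})-1|\le e^{2V-2T}.$$
This includes $s=s'$. Expanding the square yields $\|\rho_s-\rho_{s'}\|\le2e^{V-T}$. The two-factor case gives $|\mathcal E\rho_0-1|\le e^{V-2T}$, and hence $\|\rho_0-1\|\le2e^{V-T}$. Joining $0$ to $s$ in at most $1/t+1$ steps, we obtain
$$\|\rho_s-1\|\le6t^{-1}e^{V-T}.$$

Now let $f$ be any level-$j$ probe. Since $\rho_s^*=1$,
$$\Delta F(s)=\Delta\bigl(F(s)\overline{\rho_s}\bigr)+\mathcal E\bigl(F(s)(1-\overline{\rho_s})\bigr).$$
Bound the first term by the three-factor case of (3). Bound the second by Cauchy–Schwarz and (4). This gives
$$|\Delta F(s)|\le e^{V-2T}+12t^{-1}e^{-g_f(s)+V-T}\le e^{-g_f(s)-(T-V-\beta)}.$$
By (6), $T-V-\beta=2u_{l+1}+2\beta\ge u_l$. Thus (5) holds with $\gamma=u_l$.

**Removing the window.** The polynomial
$$\Phi(z)=\frac1n\sum_{m\ge0}v(m)\,\Delta f(m)\,z^m$$
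has boundary values $\Phi(e^{-i\omega})=\Delta F(\omega)$. Use (5) on $I_l$, and the bounds $|\Delta F|\le2$ and $g_f\le T$ elsewhere. For $\zeta\in Z_l$, the Poisson inequality gives
$$\log|\Phi(e^{-\zeta})|\le\log3-G_l-\gamma+\frac{T+\gamma}{w}\le-B-\beta. \tag{7}$$

For $\xi\sim N(0,\sigma^{-2})$, set
$$\psi(m)=v(m)\,\mathbb E\bigl[e^{\xi m}\mathbf 1_{|\xi|\le t_l/2}\bigr]=\Pr\bigl(|\xi+m/\sigma^2|\le t_l/2\bigr).$$
Let $\Re\zeta=t_l$ and $|\Im\zeta|\le wt_l$. Averaging (7) at the points $\zeta-\xi$ gives
$$\Bigl|\sum_{m\ge0}\psi(m)\,\Delta f(m)\,e^{-\zeta m}\Bigr|\le ne^{-B-\beta}.$$
We have $\sigma^2t_l^2\ge\beta A^2\ge64B$. For $0\le m\le\sigma^2t_l/4$, a Gaussian tail bound gives $1-\psi(m)\le2e^{-2B}$. For larger $m$, we have $|e^{-\zeta m}|\le e^{-2B}$. Therefore
$$|H_f(\zeta)|\le ne^{-B-\beta}+4ne^{-2B}\le e^{-B}.$$
Level $j$ is controlled at $t_l$, and Proposition 4 follows. ∎

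## Nesting and the decoding program

We recover the entries of $x$ in lexicographic order. Suppose those before $d=(d_1,\dots,d_r)$ are known. Let $Y_i$ be the known constant for $i<d$, and a variable otherwise. The true point is $x$. Put $D=K^r$.

**Nested sums.** The array $(Y_i)$ is the family of depth zero. From a family $Z'$ of depth $k-1$, form a family of depth $k$ by
$$Z_{i_1,\dots,i_{r-k}}=\frac1n\sum_m e^{-\tau m}f(m).$$
Here $\tau$ is admissible and $f$ is a level-$b$ probe in the symbols $m\mapsto Z'_{i_1,\dots,i_{r-k},m}$. The same tree and parameters are used for every prefix. These polynomials have degree at most $K^k$ and coefficient norm at most $1$.

Define
$$\delta_0=n^{-h}/3,\qquad \delta_k=(\delta_{k-1}/n)^\Gamma/(3n).$$
Then $\log(1/\delta_r)=O(\Gamma^r\log n)$. For the prefix $(d_1,\dots,d_{r-k})$, the symbols just described have anchor $d_{r-k+1}$. Applying Proposition 4 for $k=r,r-1,\dots,1$ shows that every moment functional of degree $D$ satisfies
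$$|\Delta Z|\le\delta_r\ \text{ for all depth-$r$ sums }Z\quad\Longrightarrow\quad|\mathcal EY_d-x(d)|\le n^{-h}/3. \tag{8}$$

**Observable statistics.** Consider a monomial $x(i^1)\cdots x(i^e)$ with $1\le e\le D$. It is the average, over $j^1,\dots,j^e\in[n]^h$, of the indicator that all the $\chi(i^u;j^u)$ hold.

Encode an assignment of points to these $e(r+h)$ slots by a pair $(\lambda,a)$. Here $a=(a_1<\dots<a_k)$ lists the distinct points, and $\lambda$ is the surjection from the slots to $[k]$. Call the indicator $c_\lambda(a)$. With $k_*=(r+h)D$, we have $k\le k_*$, and there are at most $\Lambda=k_*^{k_*+2}$ choices of $\lambda$.

Let $s=(s_1<\dots<s_k)$ lie in $[n]^k$. The probability that a noiseless trace has length at least $s_k$ and satisfies the same condition at $s$ is
$$\sum_aW(a,s)c_\lambda(a), \tag{9}$$
where, with $a_0=s_0=0$,
$$W(a,s)=p^k\prod_{l=1}^k\Pr\bigl(\operatorname{Bin}(a_l-a_{l-1}-1,p)=s_l-s_{l-1}-1\bigr).$$
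(In this section and the next, $a_l$ denotes a position.)

The condition depends on $O(D)$ distinct relation bits. In its multilinear extension, replace each observed bit $y$ by $(y-(1-\theta)/2)/\theta$. This gives an unbiased estimator of (9) from a noisy trace. It is bounded by $\theta^{-O(D)}$, because the moduli of a replacement and its complement sum to $1/\theta$.

Put $S=24A^3/p$. Take a power of two $\eta$, within a constant factor of the largest allowed, such that
$$2\eta p^{-k_*}\le\bigl(\delta_r/(2\Lambda n^{k_*})\bigr)^S. \tag{10}$$
Then $\log(1/\eta)\le p^{-1}X^{2r}e^{O(w)}\log n$. By Hoeffding's inequality, the number of traces in Theorem 3 suffices to estimate all the quantities (9) to within $\eta/2$, with probability at least $2/3$. Assume this event. The same estimates are used for every $d$.

**The program.** Find a moment functional $\mathcal E$ of degree $D$ and numbers $y_\lambda(a)\in[0,1]$ satisfying two sets of linear constraints.

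1. Each $\mathcal E(Y_{i^1}\cdots Y_{i^e})$ is within $\eta$ of the average of $y_\lambda(a)$ over $j^1,\dots,j^e$.
2. Each $\sum_aW(a,s)y_\lambda(a)$ is within $\eta$ of the estimate of (9).

This is a semidefinite feasibility problem of size $(nk_*)^{O(k_*)}$. Evaluation at $x$, together with $y=c$, is feasible.

Mix that solution, with weight $\eta/8$, with integration over the unit cube and $y=1/2$. The moment matrix becomes positive definite and every inequality becomes strict. For rational channel parameters, this point has bit length polynomial in the size of the program. The feasible set therefore contains a ball whose radius has polynomial bit length. The ellipsoid method [9] finds a feasible point within the asserted time.

The decoder rounds $\mathcal EY_d$ to the nearest multiple of $n^{-h}$. To prove it correct, we verify the hypothesis of (8) at every feasible point.

## Merging and interpolation

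Put $u_\lambda=y_\lambda-c_\lambda$ and
$$U_\lambda(z)=\sum_a u_\lambda(a)\prod_{l=1}^kz_l^{a_l-a_{l-1}-1}.$$
On the closed unit polydisc, $|U_\lambda|\le n^k$. If $z_l=q+p\mu_l$ with $|\mu_l|\le1$, the binomial theorem gives
$$p^kU_\lambda(z)=\sum_s\prod_l\mu_l^{s_l-s_{l-1}-1}\sum_aW(a,s)u_\lambda(a).$$
By the second set of constraints,
$$|U_\lambda(z)|\le2\eta(n/p)^k\qquad\text{if all }|z_l-q|\le p. \tag{11}$$

For $|z|<1$, let
$$\kappa(z)=\Re\frac{1+z}{1-z}=\frac{1-|z|^2}{|1-z|^2}.$$
The condition $|z-q|\le p$ is equivalent to $\kappa(z)\ge q/p$.

Suppose $z=e^{-s}$, where $s$ is a nonempty sum of at most $M$ admissible numbers. We claim that
$$\kappa(z)\ge q/(24A^3). \tag{12}$$
Write $s=\alpha+i(\varphi_1+\varphi_2)$, splitting the imaginary part according to the two alternatives in (1). Then $|\varphi_1|\le A^3\alpha$, and Cauchy–Schwarz gives $\varphi_2^2\le\alpha/q$. For $\alpha\ge1$ the claim is immediate. For $\alpha<1$, we have $1-|z|^2\ge\alpha/2$ and
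$$|1-z|^2\le3\bigl(\alpha^2+\min(2,|\varphi_1|)^2+\varphi_2^2\bigr)\le12A^3\alpha/q.$$
This proves (12).

Now let each $z_l$ be either $1$ or of this form. Keep the coordinates equal to $1$ fixed. For the others, write $(1+z_l)/(1-z_l)=\kappa_l+i\nu_l$ and put
$$z_l(\varsigma)=\frac{\kappa_l\varsigma+i\nu_l-1}{\kappa_l\varsigma+i\nu_l+1}.$$
These functions are analytic and bounded by $1$ on $\Re\varsigma\ge0$, and $z_l(1)=z_l$. By (12), estimate (11) applies on the line $\Re\varsigma=S$. The three-lines theorem and (10) give
$$|U_\lambda(z)|\le n^k(2\eta p^{-k})^{1/S}\le\delta_r/(2\Lambda). \tag{13}$$

Finally, expand a depth-$r$ sum $Z$. Its nested trees have at most $K+\dots+K^r\le M$ vertices in total. Give each root an edge to position $0$, carrying its parameter $\tau$. There are then at most $M$ edges, all with admissible parameters. The remaining normalizing factors have modulus at most $1$.

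The first set of constraints lets us replace the moments in $\mathcal EZ$ by averages of $y$, with total error at most $\eta$. The true value $Z^*$ is the same expression with $c$ in place of $y$.

Group the terms by $\lambda$. The position of every tree vertex occurs in some slot, so $\lambda$ determines whether all the required orders and equalities hold. When they do, the edge weights multiply to $\prod_lz_l^{a_l-a_{l-1}}$. Here $z_l=e^{-s}$, and $s$ is the sum of the parameters of the edges spanning the $l$th gap. This sum may be empty. Estimate (13) applies to every group, so
$$|\Delta Z|\le\eta+\Lambda\cdot\frac{\delta_r}{2\Lambda}\le\delta_r .$$
By (8) the rounding is correct. Induction on $d$ proves Theorem 3, and hence Theorem 1. ∎

## Lower bounds

Notation in this section is local. Encode a binary word $y$ as the permutation that ranks the letters of $1y$, breaking ties from left to right. Comparison with the first entry recovers $y$, so the encoding is injective. A trace of $y$ suffices to simulate a trace of the permutation. For fixed $0<q<1$, binary words require $n^{\Omega(\log\log n)}$ traces [4, Theorem 1]. The same bound therefore holds for exact comparisons.

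We turn to Theorem 2. We may assume $c\le1$. We may also assume $q\le1/2$, since further deletions can be simulated. Put
$$m=n^{c/8},\qquad\rho=m^{-3},\qquad L=\lceil(\log n)^2\rceil,\qquad k=L^3,\qquad R=L^8/q.$$

**Reduction to erasures.** Use an encoded word of length at most $m$, followed by an increasing run of larger values that brings the length to $n$. Comparisons involving that run can be simulated.

A noisy comparison can be generated by reporting the truth with probability $\theta$ and a fair coin otherwise. Within the encoded block, give each ordered pair of survivors an independent coin with success probability $\sqrt\theta$. Report the truth for a pair when both its coins succeed.

Mark a survivor if any coin with that survivor as first coordinate succeeds. The marks are independent and have probability at most $m\sqrt\theta\le\rho$. Add independent marks to make this probability exactly $\rho$. Given the number of survivors, the marks and the marked letters, the trace can be simulated.

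It therefore suffices to treat the binary channel in which each surviving letter is shown with probability $\rho$ and is otherwise replaced by "?".

**Repeated cancellation.** Let $\mathcal D(y)$ be the output law of this channel. Multiply measures on words by concatenation, and use the submultiplicative $\ell^1$ norm. Let $B=q+p\cdot{?}$ be the law of an always erased letter, where $1$ denotes the empty word. Then
$$\|\mathcal D(y)-B^{|y|}\|\le2\rho|y|. \tag{14}$$

Let $J\ge0$ be the largest integer with $R^{2^J-1}\le m/2$. For $j\le J$ we construct distinct words $y_j,y_j'$ of a common length $\ell_j\le R^{2^j-1}$ such that
$$\|\mathcal D(y_j)-\mathcal D(y_j')\|\le\delta_j:=\frac{(4k^2\rho)^{2^j}}{2k^2}.$$
Since $2^J\le\log n$, we have $\delta_j\ge\rho^{2^j}\ge e^{-L}$. Start with $y_0=0$ and $y_0'=1$.

For $j<J$, write $U=\mathcal D(y_j)$ and $E=\mathcal D(y_j')-U$. Set $M=\lceil C_1k^2\ell_j/q\rceil$ for a large absolute constant $C_1$. For large $n$,
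$$(2LM+k)\ell_j\le R\ell_j^2\le m/2. \tag{15}$$
The $\ell^1$ distance between $\operatorname{Bin}(\ell_jM,p)$ and $\operatorname{Bin}(\ell_jM+\ell_j,p)$ is $O(\sqrt{\ell_j/(qM)})$. Together with (14), this gives
$$\|(U-1)U^M\|\le O\bigl(\sqrt{\ell_j/(qM)}\bigr)+4\rho m\le\frac1{3k}.$$

For $0\le i\le k$, expand $U^i$ in powers of $U-1$ up to degree $L-1$. The remainder is $(U-1)^L$ times a polynomial in $U$ whose nonnegative coefficients sum to $\binom iL$. Thus $U^{LM+i}$ is within $k^L(3k)^{-L}\le e^{-L}$ of a measure-valued polynomial in $i$ of degree less than $L$. It follows that, for $1\le i\le k$,
$$U^{LM+i-1}\,E\,U^{LM+k-i} \tag{16}$$
is within $3e^{-L}\delta_j$ of a polynomial in $i$ of degree less than $2L$.

Since $2^k>(k^{2L}+1)^{2L}$, two distinct subsets $I,I'$ of $[k]$ have equal power sums of orders $0,\dots,2L-1$. Form $y_{j+1}$ from $k$ blocks, using $y_j'$ at the indices in $I$ and $y_j$ elsewhere. Add $LM$ copies of $y_j$ on each side. Form $y_{j+1}'$ in the same way from $I'$. By (15), their length is within the required bound.

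Expand both laws in $E$. The constant terms agree. By (16) and the equal power sums, the linear terms differ by at most $3ke^{-L}\delta_j$. Telescoping twice bounds each remainder by $\binom k2\delta_j^2$. The new distance is therefore at most $2k^2\delta_j^2=\delta_{j+1}$.

At level $J$, the two permutations have trace laws within total variation $m^{-2^{J+1}}$. Distinguishing them with success probability $2/3$ requires at least $m^{2^{J+1}}/3$ traces. Finally,
$$2^{J+1}\ge\max\Bigl(2,\frac{\log(m/2)}{\log R}\Bigr),\qquad\log R=O\bigl(\log\log n+\log(1/q)\bigr).$$
This proves the bound in Theorem 2. It is superpolynomial along any sequence with $\log(1/q)=o(\log n)$, and Theorem 1 supplies the converse. ∎

## Extension to other ordered structures

In this section $p$ is fixed and $\theta\ge n^{-O(1)}$. Each upper bound becomes polynomial when instead $q\le n^{-\varepsilon}$.

**Arbitrary relations.** Taking $h=0$ in Theorem 3 recovers any $r$-ary relation from $\exp((\log n)^{2r+1+o(1)})$ traces. Repetition reduces the failure probability, so every structure of a fixed signature can be reconstructed. This includes ordered graphs and hypergraphs. It also includes strings whose symbols can only be tested for equality, up to renaming the symbols. The order is essential, since unordered graphs can require $\exp(\Omega(n))$ traces [5].

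**Structures determined by one root.** The exponent $3+o(1)$ holds for strings over an ordered alphabet with ties, up to order isomorphism. The number of strictly smaller symbols at each position determines all the comparisons. Treating each coordinate separately gives the same exponent for sequences in $\mathbb R^k$, $k$ fixed, observed through coordinatewise comparisons.

It also holds for ordered graphs of fixed degeneracy $k$, including planar graphs. For $0\le e\le k$, the power sum $\sum_{j\sim i}j^e$ is, up to normalization, a rooted count with one root. It counts the tuples $(j,j_1,\dots,j_e)$ with $j\sim i$ and all $j_u\le j$. These sums determine the neighbors of a vertex of degree at most $k$. Remove such a vertex, update the sums and repeat, as in [10].

**Noisy binary strings.** The bounds of Theorems 1 and 2 both hold for binary strings whose retained bits are flipped independently with probability $(1-\theta)/2$. The upper bound is the case $r=1$, $h=0$. For the lower bound, pad the words above with zeros and note that $\theta\le\rho$.
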